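\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\Delta^u_r}
\DeclareMathOperator{\supp}{supp}

\title{A Short Convergence Proof for a Nonmonotone Approach to
Cardinality-Constrained Index Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking a market index with a limited number of assets leads to a smooth minimization problem over
the sparse points of a capped simplex. Xu, Lu and Xu solved it by a nonmonotone projected gradient
(NPG) method. Their main theorem says that the objective values converge, that the steps tend to
zero, and that each accumulation point is stationary on its support. For a convex objective, such a
point is a local minimizer when the cardinality constraint is active. We give a short,
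self-contained proof of the whole theorem. The customary analysis of the nonmonotone line search is
an induction on two families of limits. We replace it by one limit of a block of consecutive
iterates, in which it is enough to look at the first entry of largest value. The optimality
assertions then follow from one inequality along line segments, and the condition on the cardinality
is not needed.
\end{abstract}

\section{Introduction}

An index tracking portfolio is meant to follow the returns of a market index. Holding every
constituent is costly, so the number of assets is often capped. Given index returns $y\in\R^T$ and
asset returns $R\in\R^{T\times n}$, Xu, Lu and Xu \cite{XLX} considered the model
\begin{equation}\label{track}
\min_{x\in\D}\ \|y-Rx\|^2/T,
\end{equation}
where
\[
\D=\Big\{x\in\R^n:\ \sum_{i=1}^n x_i=1,\ \ \|x\|_0\le r,\ \ 0\le x_i\le u\ \text{ for all } i\Big\}.
\]
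Here $\|\cdot\|$ is the Euclidean norm, $\|x\|_0$ is the size of $\supp x=\{i:x_i\ne0\}$,
$r\in\{1,\dots,n\}$ and $u\in[1/r,1]$. The set $\D$ is a nonempty finite union of polytopes, so it is
compact. They applied a nonmonotone projected gradient (NPG) method to \eqref{track}, and their main
theorem \cite[Theorem 2.2]{XLX} describes its limiting behavior.

The method uses the line search of Grippo, Lampariello and Lucidi \cite{GLL}, which compares a trial
value with the largest of the last $M+1$ objective values. This maximum need not drop at every
iteration, so the main difficulty is to show that \emph{all} steps tend to zero. The classical
argument \cite{GLL} selects an index $\ell(k)$ attaining the maximum. It proves by induction on $j$
that the steps and the objective values converge along each shifted sequence $\ell(k)-j$, using
uniform continuity at every stage, and then recovers the full sequence from the shifted ones. For this
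part, \cite{XLX} refers to Wright, Nowak and Figueiredo \cite{WNF}. Later work has weakened the
hypotheses but kept the induction; see Kanzow and Mehlitz \cite[Proposition 4.1]{KM}, Qian et al.\
\cite[Proposition 1]{QTPQ}, Liu, Mordukhovich and Shen \cite[Lemma 3.7]{LMS}, and Jia and Wang
\cite[Proposition 4.1]{JW}. Jia and Wang go on to bound each step by the decrease of the maximum over
the next $M+1$ iterations \cite[Proposition 5.1]{JW}. On a compact set this offers a second,
quantitative route, in which an estimate involving the Lipschitz constant of the gradient is carried
through those iterations.

Stationarity is obtained in \cite{XLX} by extracting a subsequence with constant support, writing
optimality conditions on an auxiliary polytope, and taking limits of normal cones. It is known that
accumulation points can be described more directly, as fixed points of a projected gradient step or
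as proximally stationary points; see Francisco and Baz\'an \cite{FB}, Beck and Hallak \cite{BH},
Pauwels \cite{Pauwels}, and Olikier and Waldspurger \cite{OW}. We adopt that description and derive
it in two lines.

Our contribution is the treatment of the line search. We take the limit first, for a whole block of
$M+2$ consecutive iterates. In the limit the reference value of the line search is a constant, and an
entry attaining it must equal its predecessor. Applying this once, to the first such entry, proves
both that the values converge and that the steps vanish. The indices $\ell(k)$, the induction on
limits, uniform continuity and the return from shifted sequences all disappear, and no estimate is
propagated in their place. Studying limits of trajectories is the idea behind LaSalle's invariance
principle \cite{LaSalle}. Also, it was observed in \cite[Lemma 2(iii)]{QTPQ} and
\cite[Lemma 3.8]{LMS} that the iterates stop moving if the maximum becomes exactly constant. In those
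papers this is a degenerate case, treated in addition to the induction. The point here is that
compactness reduces the general case to it.

Section \ref{method} states the method and proves the convergence theorem. It ends with short proofs
of the results of \cite{XLX} on solving the subproblems, which the convergence proof does not use.
Section \ref{conclude} contains some closing comments.

\section{Nonmonotone projected gradient method}\label{method}

As in \cite{XLX}, we treat the more general problem
\begin{equation}\label{prob}
\min_{x\in\D} f(x),
\end{equation}
where $f:\R^n\to\R$ has a Lipschitz continuous gradient with constant $L_f>0$. Integrating the
gradient along a segment gives the usual bound
\begin{equation}\label{lip}
f(x')\le f(x)+\nabla f(x)^T(x'-x)+\frac{L_f}{2}\|x'-x\|^2\qquad\forall x,x'\in\R^n.
\end{equation}

\medskip
\noindent{\bf NPG method for \eqref{prob}} (\cite{XLX})\\[4pt]
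Fix $0<L_{\min}<L_{\max}$, $\tau>1$, $c>0$, an integer $M\ge0$ and a point $x^0\in\D$. For
$k=0,1,\dots$, put
\[
F_k=\max\{f(x^i):\ \max(k-M,0)\le i\le k\},
\]
pick any $L_k\in[L_{\min},L_{\max}]$, and do the following.
\begin{itemize}
\item[a)] Let $x^{k+1}$ be any minimizer over $\D$ of
\[
q_k(x)=\nabla f(x^k)^T(x-x^k)+\frac{L_k}{2}\|x-x^k\|^2 .
\]
\item[b)] Accept $x^{k+1}$ and $L_k$ if
\begin{equation}\label{test}
f(x^{k+1})\le F_k-\frac c2\|x^{k+1}-x^k\|^2 .
\end{equation}
Otherwise multiply $L_k$ by $\tau$ and return to a).
\end{itemize}

We begin with the standard check that the inner loop ends.

\begin{theorem}\label{inner}
For every $k$, a trial point is accepted after finitely many trials, and the accepted $L_k$ is at
most $\bar L=\max\{L_{\max},\tau(L_f+c)\}$.
\end{theorem}

\begin{proof}
Each trial point satisfies $q_k(x^{k+1})\le q_k(x^k)=0$. With \eqref{lip} and $f(x^k)\le F_k$, this
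gives
\[
f(x^{k+1})\le F_k-\frac{L_k-L_f}{2}\|x^{k+1}-x^k\|^2 .
\]
So $L_k$ is multiplied by $\tau$ only when $L_k<L_f+c$, and both claims follow.
\end{proof}

The main theorem comes next. It is \cite[Theorem 2.2]{XLX}, except that (2a) is asserted there only
for $\|x^*\|_0=r$, and (2b) only for $\|x^*\|_0<r$. A feasible point $x^*$ of a problem with a convex
feasible set is \emph{stationary} if $\nabla f(x^*)^T(x-x^*)\ge0$ for all feasible $x$.

\begin{theorem}\label{main}
Every sequence $\{x^k\}$ produced by the NPG method has the following properties.
\begin{itemize}
\item[(1)] The values $f(x^k)$ converge, and $\|x^{k+1}-x^k\|\to0$.
\item[(2)] Each accumulation point $x^*$, with $J^*=\supp x^*$, is stationary for
\begin{equation}\label{face}
\min\Big\{f(x):\ \sum_{i=1}^n x_i=1,\ \ 0\le x_j\le u\ (j\in J^*),\ \ x_j=0\ (j\notin J^*)\Big\}.
\end{equation}
If $f$ is convex, then in addition
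\begin{itemize}
\item[(2a)] $x^*$ is a local minimizer of \eqref{prob};
\item[(2b)] $x^*$ is a global minimizer of \eqref{face}.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(1) By \eqref{test} we have $f(x^{k+1})\le F_k$, and hence $F_{k+1}\le F_k$. As $f$ is bounded on
$\D$, the sequence $\{F_k\}$ has a finite limit $F$.

Let $(z^0,\dots,z^{M+1})$ be any accumulation point of the blocks $(x^k,\dots,x^{k+M+1})$. Passing to
the limit in the definition of $F_{k+M+1}$, and in \eqref{test} at iteration $k+j-1$, we get
\[
\max_{1\le j\le M+1}f(z^j)=F,\qquad
f(z^j)\le F-\frac c2\|z^j-z^{j-1}\|^2\quad(1\le j\le M+1).
\]
Take the least $j\ge1$ with $f(z^j)=F$. The inequality gives $z^{j-1}=z^j$, so $f(z^{j-1})=F$ too,
and minimality forces $j=1$. Thus
\[
f(z^0)=F\quad\text{and}\quad z^1=z^0 .
\]
Since $\D$ is compact, every subsequence of blocks has an accumulation point. Therefore
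$f(x^k)\to F$ and $\|x^{k+1}-x^k\|\to0$.

(2) For $x\in\D$, the inequality $q_k(x^{k+1})\le q_k(x)$ and the bounds $0<L_k\le\bar L$ give
\[
\nabla f(x^k)^T(x^{k+1}-x^k)\le\nabla f(x^k)^T(x-x^k)+\frac{\bar L}{2}\|x-x^k\|^2 .
\]
Along a subsequence with $x^k\to x^*\in\D$, the left side tends to zero by (1). Hence
\begin{equation}\label{fixed}
0\le\nabla f(x^*)^T(x-x^*)+\frac{\bar L}{2}\|x-x^*\|^2\qquad\forall x\in\D .
\end{equation}
Suppose that $x\in\D$ and that one of the sets $\supp x$ and $J^*$ contains the other. Their union
then has at most $r$ elements, so $x^*+t(x-x^*)\in\D$ for $0<t\le1$. Inserting this point in
\eqref{fixed}, dividing by $t$ and letting $t\downarrow0$ yields
\begin{equation}\label{vi}
\nabla f(x^*)^T(x-x^*)\ge0 .
\end{equation}
For convex $f$, this implies $f(x)\ge f(x^*)$.

The feasible points of \eqref{face} are the $x\in\D$ with $\supp x\subseteq J^*$, which proves
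stationarity and (2b). Every $x\in\D$ with $\|x-x^*\|<\min_{j\in J^*}x^*_j$ has
$\supp x\supseteq J^*$, which proves (2a).
\end{proof}

\begin{remark}
If $f$ is convex and $\|x^*\|_0<r$, then $x^*$ even solves \eqref{prob} globally. Lu \cite{Lu} proved
a statement of this kind for a variant of the method with support-changing steps. To see it here, put
$g=\nabla f(x^*)$ and $\mu=\max_{j\in J^*}g_j$, and let $x\in\D$. If $x_i<x_i^*$, then $i\in J^*$, so
$g_i\le\mu$. If $x_i>x_i^*$, then $x_i^*<u$, so moving a small weight to $i$ from any other
$j\in J^*$ keeps $x^*$ in $\D$ and does not shrink its support. By \eqref{vi}, $g_i\ge g_j$ for all such
$j$, so $g_i\ge\mu$. Consequently
\[
f(x)-f(x^*)\ge g^T(x-x^*)=\sum_{i=1}^n(g_i-\mu)(x_i-x_i^*)\ge0 .
\]
\end{remark}

We turn to the cost of step a). Completing the square shows that it amounts to solving
\begin{equation}\label{proj}
\min_{x\in\D}\|x-a\|^2
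\end{equation}
with $a=x^k-\nabla f(x^k)/L_k$. The last two theorems are Theorems 2.3 and 2.4 of \cite{XLX}. We
prove them by known techniques: an exchange of coordinates, as in \cite{KBCK,BH}, and a median search,
as in \cite{Brucker,Kiwiel}. Write $\Pi(t)=\min\{\max\{t,0\},u\}$ for the point of $[0,u]$ nearest
to $t$.

\begin{theorem}\label{closed}
Let $I$ index $r$ largest entries of $a\in\R^n$, and let $\lambda$ satisfy
$\sum_{i\in I}\Pi(a_i+\lambda)=1$. Define $\hat x_i=\Pi(a_i+\lambda)$ for $i\in I$ and $\hat x_i=0$
for $i\notin I$. Then $\hat x$ solves \eqref{proj}.
\end{theorem}

\begin{proof}
Clearly $\hat x\in\D$. If $x\in\D$ has $x_j>0$ for some $j\notin I$, then $x_i=0$ for some $i\in I$.
Exchanging these two entries preserves feasibility and changes $\|x-a\|^2$ by
$-2x_j(a_i-a_j)\le0$. Repeating this, we may restrict \eqref{proj} to points supported in $I$. Such
points satisfy $\sum_{i\in I}x_i=1$, so $\|x-a\|^2$ differs by a constant from
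$\sum_{i\in I}(x_i-a_i-\lambda)^2$. The point $\hat x$ minimizes each term of this sum over $[0,u]$.
\end{proof}

For the operation count we use the selection theorem of Blum et al.\ \cite{BFPRT}: the entry of any
prescribed rank in a list of $m$ numbers can be found in $O(m)$ operations.

\begin{theorem}\label{root}
For $a\in\R^m$ and $u\ge1/m$, the function $h(\lambda)=\sum_{i=1}^m\Pi(a_i+\lambda)-1$ has a zero,
and one can be found in $O(m)$ operations.
\end{theorem}

\begin{proof}
The function $h$ is continuous and piecewise affine, with breakpoints $-a_i$ and $u-a_i$. If $\alpha$
and $\beta$ are the smallest and largest of these, then $h(\alpha)=-1$ and $h(\beta)=mu-1\ge0$. We
shrink $[\alpha,\beta]$ while keeping $h(\alpha)<0\le h(\beta)$.

Let $B$ list the breakpoints in $(\alpha,\beta)$, with multiplicity. The terms of $h$ with no
breakpoint in $(\alpha,\beta)$ are stored as one affine function on $[\alpha,\beta]$, and at most
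$|B|$ other terms remain. While $B$ is nonempty, evaluate $h$ at a median entry of $B$, move the
appropriate endpoint there, and update the stored data. Each round costs $O(|B|)$ and at least halves
$|B|$, so the total cost is $O(m)$. Once $B$ is empty, $h$ is affine on $[\alpha,\beta]$, and
interpolation gives a zero.
\end{proof}

Selection also finds $I$ in $O(n)$ operations. Applying Theorem \ref{root} to $(a_i)_{i\in I}$
therefore solves \eqref{proj} in linear time, without sorting.

\section{Concluding remarks}\label{conclude}

We proved the convergence theorem of \cite{XLX} with the method and hypotheses unchanged, and without
its case distinction on $\|x^*\|_0$. Each assumption has a single role. Part (1) uses only the test
\eqref{test} and the continuity of $f$ on a compact set, so it holds however the trial points are
generated. The Lipschitz constant serves only to end the inner loop and bound $L_k$. The particular
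form of $\D$ enters only after \eqref{fixed}, through the fact that two feasible points with nested
supports are joined by a feasible segment.

Like the theorem itself, the argument is qualitative. For convergence of the whole sequence and for
rates under the Kurdyka--\L ojasiewicz property, we refer to \cite{QTPQ,LMS,JW}.

\end{document}
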